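\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{Data-Driven Local Observers without State Data\\ for Generic Nonlinear Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven observers are normally trained on records of the state, because input--output data fix the state only up to a change of coordinates. This paper shows that generic nonlinearity can remove this ambiguity. We consider regular discrete-time descriptor systems with analytic equations near an equilibrium. Suppose that an equation is excited, affects the output, and has algebraically independent nonlinear Taylor coefficients. Then every regular analytic model with the same input--output response, whatever its size, has a single equation whose variables determine all variables of that equation. If all equations are generic and the linearization meets two rank conditions, the plant is the unique simplest model, simplicity being measured by the numbers of variables in the equations. Each hidden variable is then determined up to its label, a time shift and a scalar calibration. The rank conditions hold with one actuator and one sensor for generic strongly connected networks with a local matching property, such as rings and periodic lattices. For observable plants in a known compact model class, this gives local state observers and extended state observers that use no state or disturbance records. They are consistent as the experiments become dense and the noise vanishes.
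\end{abstract}

\section{Introduction}
An observer reconstructs the internal variables of a plant from its inputs and outputs \cite{luenberger}. In circuits, power networks and process plants these variables are particular voltages, flows or concentrations, and an estimate of some unknown mixture of them is of little use for monitoring. They are tied together by many equations, each involving only a few of them. Some equations are dynamic and others algebraic, which makes the plant a descriptor system \cite{dai}.

Data-driven designs replace these equations by an experiment. Unknown input observers for standard linear systems were obtained in this way in \cite{turan,disaro}. Zhang, Wang, Huang, Sun and Fernando \cite{zhang} treated linear descriptor systems and extended state observers (ESOs), proved that their data-based conditions agree with the model-based ones, and left nonlinear descriptor systems for future work. All these designs need an offline record of the whole state, and the ESO also needs a record of the disturbance. Other recent methods use state samples at a lower rate \cite{duan}, a limited number of state queries \cite{ye}, or state trajectories for training a nonlinear observer \cite{woelk}. The reason is given in \cite{zhang}: an invertible change of internal coordinates has no effect on the input and output. Classical realization theory likewise determines a minimal nonlinear system only up to a diffeomorphism \cite{sussmann}.

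Structure can reduce this ambiguity. For a network of identical scalar linear nodes with unrestricted couplings, identifiability requires that every node be measured or every node be excited \cite{waarde}. Certain graphs are determined by spectral data on their boundary \cite{blasten}, and the sparsity patterns that realize a given transfer matrix are studied in \cite{du}. The nonlinear results closest to ours are those of Boyd and Chua \cite{boyd1,boyd2}, who showed that systems made of linear parts and one scalar nonlinearity are essentially determined by their input--output operator. Other uniqueness results assume a known activation function \cite{albertini}, a known graph \cite{vizuete}, or stochastic latent variables with conditionally independent transitions and an injective observation map \cite{lachapelle}.

Here the graph, the number of hidden variables and all the functions are unknown. We ask whether the input--output response nevertheless singles out the physical variables. Plants and models are regular, analytic and considered near an equilibrium throughout. The contributions are as follows.
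\begin{enumerate}
\item For an arbitrary interconnection, the variables of a generic equation that is excited and affects the output are determined by the variables of one equation of \emph{every} model with the same response (Theorem~\ref{thm:contain}).
\item If all equations are generic and the linearization satisfies two rank conditions, the plant is the unique simplest model, up to relabeling, time shifts and scalar calibrations (Theorem~\ref{thm:unique}). For networks with generic linear coefficients, the rank conditions follow from connectivity and local properties of the graph (Theorem~\ref{thm:network}). One input and one output suffice for arbitrarily large rings and periodic lattices.
\item If such a plant is observable and lies in a known compact class, noisy input--output records yield a local observer of its calibrated variables. The error tends to zero as the records become dense and the noise vanishes (Theorem~\ref{thm:observer}).
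\item Under the same hypotheses, with the disturbance entering some measurements directly, the construction gives an ESO without disturbance records (Corollary~\ref{cor:eso}).
\end{enumerate}
Nonlinearity is essential: every linear plant can be written, in any basis, with at most three variables per equation. We give no convergence rate and no efficient fitting algorithm.

Two classical ideas underlie the proof. One is that a generic analytic function is not a superposition of functions of fewer variables \cite{hilbert}. The related linear superpositions were studied in \cite{vitushkin}, and differential equations satisfied by superpositions in \cite{farhoodi,filom}. The other is the behavior of characteristic varieties under submodules and direct sums \cite[Appendix~D]{htt}. We use them to find which variables a model must contain, which a count of coefficients does not reveal.

Section~\ref{sec:pre} introduces the models. Section~\ref{sec:contain} proves the containment theorem and Section~\ref{sec:unique} the uniqueness results. Section~\ref{sec:observer} constructs the observer, Section~\ref{sec:eso} treats ESOs, and Section~\ref{sec:examples} gives examples.

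\emph{Notation.} $H^\dagger$ is the Moore--Penrose inverse of $H$, and $\sigma_{\min}(H)=\min_{\|x\|=1}\|Hx\|$. Objects belonging to a second model carry a prime. Adding an integer $k$ to a time-indexed object shifts it by $k$ steps.

\section{Preliminaries and model class}\label{sec:pre}
Consider scalar signals $x_1,\dots,x_n,u_1,\dots,u_m$ on $\Z$. The input $u$ and the output $y=(x_1,\dots,x_p)$ are \emph{measured}, and the other $x_j$ are \emph{hidden}. A \emph{sample} is one of the symbols $x_j(k)$ or $u_j(k)$. A \emph{model} $\Sigma$ consists of $n$ scalar equations
\begin{equation}\label{eq:model}
F_i(\xi_{i,k})=0,\qquad i=1,\dots,n,\quad k\in\Z.
\end{equation}
Here $\xi_{i,0}$ is a list of $r_i+1$ distinct samples, $\xi_{i,k}=\xi_{i,0}+k$, and $F_i$ is real analytic near $0$ with $F_i(0)=0$. We call $r_i$ the \emph{arity} of equation $i$, and the lists $\xi_{i,0}$ the \emph{pattern} of $\Sigma$. A pair $\alpha=(i,k)$ is an \emph{instance} of equation $i$, and we write $F_\alpha=F_i$ and $r_\alpha=r_i$. The system $Ex(k+1)=f(x(k),u(k))$, $y(k)=h(x(k))$ has this form once the outputs are counted among the $x_j$. Models that we compare have the same $m$ and $p$ but may have different $n$.

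\begin{definition}\label{def:regular}
A model is \emph{regular} if there are integers $\gamma_i,\delta_j$, called offsets, such that $\xi_{i,\gamma_i}$ contains $x_j(k)$ only for $k\le\delta_j$ and the matrix
\[
J=\bigl[\partial F_i(\xi_{i,\gamma_i})/\partial x_j(\delta_j)\bigr]_{i,j=1}^n
\]
is nonsingular at the origin.
\end{definition}

This is a discrete-time form of the condition of Pryce \cite{pryce}. It allows singular $E$, higher index and non-causal behavior. The instances $(i,k+\gamma_i)$ determine the samples $x_j(k+\delta_j)$ recursively by the implicit function theorem.

Set $u(k)=0$ for $k<0$ and $x(k)=0$ for all sufficiently negative $k$. The recursion makes every sample an analytic germ in finitely many of $u(0),u(1),\dots$, vanishing at $u=0$. These germs form the \emph{response}, and those of the output samples form the \emph{output response}. We identify samples with their germs. A sample at time $k$ depends on no input later than $k$ plus a constant. The response is also time invariant: setting $u(0)=0$ and renaming $u(t+1)$ as $u(t)$ turns $x(k+1)$ into $x(k)$.

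Let $\K$ be the fraction field of the ring of real formal power series that involve finitely many input samples. For a finite list $X$ of samples, possibly taken from two models, let $\cB(X)$ be the $\K$-span of their differentials. By time invariance, $\dim\cB(X+k)$ is nondecreasing in $k$. Denote its final value by $\rk X$.

\begin{definition}
A list $X'$ \emph{determines} a list $X$ if $\rk(X\cup X')=\rk X'$.
\end{definition}

Equivalently, $\cB(X+k)\subseteq\cB(X'+k)$ for all large $k$. By the constant rank theorem, $X+k$ is then an analytic function of $X'+k$ near almost every small input. Since $\nabla F_\alpha(0)\ne0$ in a regular model,
\begin{equation}\label{eq:rankbound}
\rk\xi_\alpha\le r_\alpha.
\end{equation}

\begin{definition}\label{def:generic}
Equation $i$ is \emph{generic} if it has the form $F_i=s-f_i(\eta)$, where $s$ is one of its samples and $\eta$ lists the others, and the Taylor coefficients of $f_i$ of degree at least two are algebraically independent over the field generated by all remaining Taylor coefficients of the model.
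\end{definition}

\begin{remark}
Every equation of a regular model can be solved for one of its samples. Fix the linear terms, and draw the higher coefficients independently from continuous distributions, with bounds that ensure convergence. Then all equations are generic with probability one. The definition excludes polynomial equations and equations that share the same nonlinearity. It is imposed only on the plant, never on a competing model.
\end{remark}

\begin{definition}
A model $\Sigma'$ is \emph{simpler} than $\Sigma$, and $\Sigma$ is \emph{more complex} than $\Sigma'$, if $\Sigma'$ has fewer equations of arity $r$, where $r$ is the largest arity at which the two counts differ.
\end{definition}

An equation of arity $r$ amounts to a function of $r$ variables. Thus the simpler model is the one with fewer Taylor coefficients up to degree $D$ for all large $D$.

\section{Equations that every model must contain}\label{sec:contain}
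Along the response of a regular model, consider the variational equations
\begin{equation}\label{eq:var}
\nabla F_\alpha(\xi_\alpha)\cdot\delta\xi_\alpha+g_\alpha=0\quad\text{for all }\alpha,\qquad\delta u=0.
\end{equation}
If the forcing $g_\alpha$ vanishes at all early times, there is exactly one solution that also does. Its value at an output sample $o$ is $\sum_\alpha W^o_\alpha g_\alpha$. The \emph{sensitivity} $W^o_\alpha$ is an analytic germ, and it is zero when $\alpha$ is later than $o$ by more than a fixed number of steps. For a finite set $O$ of output samples put $W^O_\alpha=(W^o_\alpha)_{o\in O}$. Varying a single hidden sample $s$ leaves the output unchanged, so
\begin{equation}\label{eq:hidden}
\sum_{\alpha:\ s\in\xi_\alpha}\frac{\partial F_\alpha}{\partial s}(\xi_\alpha)\,W^O_\alpha=0.
\end{equation}
We call equation $i$ \emph{active} if some instance of it has a nonzero sample and some instance of it has a nonzero sensitivity.

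The first lemma says that a model which matches a generic plant can also follow, to first order, perturbations of that plant.

\begin{lemma}[Transfer of perturbations]\label{lem:transfer}
Let $\Sigma$ and $\Sigma'$ be regular models with the same output response, and let equation $i$ of $\Sigma$ be generic. For every real polynomial $q$ in $r_i$ variables without terms of degree below two, there are formal series $q'_\beta$ without constant term such that, for every output sample $o$,
\begin{equation}\label{eq:transfer}
\sum_kW^o_{i,k}\,q(\eta_{i,k})=\sum_\beta W'^{\,o}_\beta\,q'_\beta(\xi'_\beta).
\end{equation}
For fixed $o$, the nonzero terms have indices in a finite set independent of $q$.
\end{lemma}
\begin{proof}
In characteristic zero, a derivation over a subfield may be prescribed freely on algebraically independent elements and extended to any larger field. Hence there is a derivation $\theta:\R\to\R$ which, applied to Taylor coefficients, gives $\theta F_i=q$ and $\theta F_j=0$ for $j\ne i$.

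Each coefficient of a composition $F(\xi)$ with $\xi(0)=0$ is an integer polynomial in finitely many coefficients of $F$ and $\xi$. Therefore
\[
\theta\bigl(F(\xi)\bigr)=(\theta F)(\xi)+\nabla F(\xi)\cdot\theta\xi.
\]
Applying $\theta$ to \eqref{eq:model} shows that $\theta x$ solves \eqref{eq:var} with $g_\alpha=(\theta F_\alpha)(\xi_\alpha)$. Thus $\theta o$ is the left side of \eqref{eq:transfer}. The same computation for $\Sigma'$ gives the right side, with $q'_\beta=\theta F'_\beta$. They agree because $o$ is the same power series in both models. Early instances contribute nothing because their samples vanish, and late instances contribute nothing because their sensitivities vanish.
\end{proof}

The second lemma isolates one term of such an identity.

\begin{lemma}[Separation]\label{lem:separate}
Let $\eta,\xi_1,\dots,\xi_h$ be finite lists of formal series without constant term, with $\eta\ne0$ and $\cB(\eta)\not\subseteq\cB(\xi_j)$ for every $j$. Let $W,W_1,\dots,W_h\in\K$. Suppose that for every real polynomial $q$ without terms of degree below two there are formal series $q_j$ with
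\[
Wq(\eta)=\sum_{j=1}^hW_j\,q_j(\xi_j).
\]
Then $W=0$.
\end{lemma}
\begin{proof}
Discard the terms with $W_j=0$. If none remains, the claim is clear. Work with the finitely many input variables that occur in the data. For each $j$ choose a vector field $V_j$, with coefficients in $\K$, that annihilates all entries of $\xi_j$ but not all entries of $\eta$. The first-order operator
\[
P_j=V_j-V_j(W_j)/W_j
\]
annihilates $W_jq_j(\xi_j)$ for every $q_j$. Choose a real linear combination $\psi$ of the entries of $\eta$ with $V_j\psi\ne0$ for all $j$. This is possible because each condition excludes a proper subspace.

We construct a common left multiple of the $P_j$ with known leading part. Let $\cD$ be the ring of linear differential operators in these variables over $\K$, and let $\cD_d$ consist of those of order at most $d$. The associated graded ring is a polynomial ring over $\K$, hence commutative and Noetherian. Put
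\[
M=\bigoplus_{j=1}^h\cD/\cD P_j,\qquad e=(1,\dots,1)\in M.
\]
Let $M_d$ be the image of $\bigoplus_j\cD_d$ in $M$, and put $L_d=\cD e\cap M_d$. The graded module $\bigoplus_dL_d/L_{d-1}$ is a submodule of the finitely generated module $\bigoplus_dM_d/M_{d-1}$, so it has finitely many homogeneous generators. Lift them to elements $Q_\nu e$, and let $c\ge0$ bound the orders of the $Q_\nu$. Induction on $d$ gives
\begin{equation}\label{eq:filtration}
L_d\subseteq\cD_{d+c}\,e.
\end{equation}

Let $P=P_1\cdots P_h$. For $Q\in\cD_d$ and any $j$, moving the factor $P_j$ of $PQ$ to the far right changes the product by an operator of order at most $d+h-1$. Hence $PM_d\subseteq M_{d+h-1}$. With $D=(c+1)h$, this and \eqref{eq:filtration} give
\[
P^{c+1}e\in L_{(c+1)(h-1)}\subseteq\cD_{D-1}\,e.
\]
So there is $Q\in\cD_{D-1}$ such that $R=P^{c+1}-Q$ lies in every $\cD P_j$.

The operator $R$ annihilates the right side of the assumed identity. Consequently $R(W\psi^\nu)=0$ for all $\nu\ge2$. The $D$-fold commutator of $R$ with multiplication by $\psi$ is multiplication by $D!\prod_j(V_j\psi)^{c+1}$. Applying it to $W\psi^2$ yields
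\[
D!\,W\psi^2\prod_j(V_j\psi)^{c+1}=\sum_{\nu=0}^D\binom D\nu(-\psi)^{D-\nu}R(W\psi^{\nu+2})=0.
\]
Since $\K$ is a field, $W=0$.
\end{proof}

\begin{theorem}[Containment]\label{thm:contain}
Let $\Sigma$ and $\Sigma'$ be regular models with the same output response, and let equation $i$ of $\Sigma$ be generic and active. Then:
\begin{enumerate}
\item[(i)] There is an instance $\beta$ of $\Sigma'$ such that $\xi'_\beta$ determines $\xi_{i,0}$.
\item[(ii)] For every finite set $O$ of output samples and all large $k$,
\begin{equation}\label{eq:span}
W^{O+k}_{i,k}\in\spn_\K\bigl\{W'^{\,O+k}_{\beta+k}:\ \xi'_\beta\text{ determines }\xi_{i,0}\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda$ be the largest integer such that $\xi_{i,k}$ depends on $u(k+\lambda)$ for some $k$. By time invariance this dependence holds for all large $k$. For such $k$,
\begin{equation}\label{eq:self}
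\cB(\xi_{i,k})\not\subseteq\cB(\xi_{i,k'})\qquad\text{for every }k'\ne k.
\end{equation}
Indeed, if $k'<k$, then $\xi_{i,k'}$ does not depend on $u(k+\lambda)$. If $k'>k$, both spaces have dimension $\rk\xi_{i,0}$, and they differ because only $\xi_{i,k'}$ depends on $u(k'+\lambda)$.

Fix $O$. For all $\beta$ outside a finite set independent of $k$, either $W'^{\,O+k}_{\beta+k}=0$, or $\xi'_{\beta+k}$ does not depend on $u(k+\lambda)$. In the second case $\cB(\xi'_{\beta+k})$ does not contain $\cB(\xi_{i,k})$. For $\beta$ in the finite set and $k$ large, this containment holds exactly when $\xi'_\beta$ determines $\xi_{i,0}$.

Fix such a $k$, and let $\Lambda$ be a $\K$-linear functional vanishing on the span in \eqref{eq:span}. Apply $\Lambda$ to the identities \eqref{eq:transfer} for $o\in O+k$, and move the terms of the instances $(i,k')$ with $k'\ne k$ to the right. By the preceding two paragraphs, no remaining term on the right has a space $\cB$ containing $\cB(\eta_{i,k})=\cB(\xi_{i,k})$. Lemma~\ref{lem:separate} gives $\Lambda W^{O+k}_{i,k}=0$, which proves (ii).

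By activity and time invariance, there is $o$ with $W^{o+k}_{i,k}\ne0$ for all large $k$. For $O=\{o\}$ the spanning set in \eqref{eq:span} is therefore nonempty, which proves (i).
\end{proof}

\begin{remark}
Theorem~\ref{thm:contain} needs no minimality, observability or stability. The other equations of $\Sigma$ need not be generic and may, for example, be exact conservation laws. By \eqref{eq:rankbound}, no number of additional hidden signals allows a model to have all its arities below $\rk\xi_{i,0}$.
\end{remark}

\section{Recovery of the physical variables}\label{sec:unique}
\subsection{Uniqueness of the simplest model}
The linearization of \eqref{eq:model} at the origin, with an additive forcing $g$, is
\[
S(z)x+S_u(z)u+g=0,
\]
where $z$ is the forward shift and $S,S_u$ are matrices of Laurent polynomials. Regularity gives $\det S\ne0$, since $\det J$ is its leading coefficient.

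For a sample $s=x_j(k)$, let $b_s$ be $z^k$ times the $j$th row of $-S^{-1}S_u$. For $s=u_j(k)$, let $b_s$ be $z^k$ times the $j$th unit row. For an instance $\alpha=(i,k)$, let $c_\alpha$ be $z^{-k}$ times the transfer column from $g_i$ to $y$. Put
\[
\cV_\alpha=\spn_\R\{b_s:s\in\xi_\alpha\}.
\]
Spans and independence of these rational vectors are always taken over $\R$. In particular, many of them can be independent when $m=p=1$.

\begin{assumption}\label{as:rank}
The linearization has the following two properties.
\begin{enumerate}
\item[(a)] For every instance $\alpha$, we have $r_\alpha\ge2$, any $r_\alpha$ of the vectors $b_s$ with $s\in\xi_\alpha$ are independent, and $b_s\notin\cV_\alpha$ for $s\notin\xi_\alpha$.
\item[(b)] If $I$ is a finite set of instances and the $c_\alpha$ with $\alpha\in I$ are dependent, then $\bigcap_{\alpha\in I}\cV_\alpha\subseteq\R b_s$ for some sample $s$.
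\end{enumerate}
\end{assumption}

The Laurent coefficients of $b_s$ at infinity give the differential of $s+k$ at $u=0$, and those of $c_\alpha$ give the values of $W^o_\alpha$ at $u=0$. Thus the differentials at $0$ of a finite list $X+k$ satisfy, for large $k$, exactly the linear relations of the $b_s$ with $s\in X$. Likewise, if finitely many $c_\alpha$ are independent, there is a finite $O$ for which the corresponding $W^{O+k}_{\alpha+k}$ are independent at $0$ for every $k$. Independence at $0$ implies independence over $\K$.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\Sigma$ be regular, let all its equations be generic, and let Assumption~\ref{as:rank} hold. Let $\Sigma'$ be a regular model with the same output response that is not more complex than $\Sigma$. Then $n'=n$. After its equations and hidden signals are renumbered and shifted in time, $\Sigma'$ has the pattern of $\Sigma$, and the responses satisfy
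\begin{equation}\label{eq:calibration}
x'_j(k)=\varphi_j\bigl(x_j(k)\bigr),\qquad j>p,\quad k\in\Z,
\end{equation}
for analytic germs $\varphi_j$ with $\varphi_j(0)=0$ and $\dot\varphi_j(0)\ne0$. Under this substitution, corresponding equations have the same solutions near $0$.
\end{theorem}
Here a dot denotes the derivative of a scalar function. The remaining freedom cannot be removed, since any such substitution turns $\Sigma$ into an equally simple model with the same output response.
\begin{proof}
We first record some consequences of Assumption~\ref{as:rank}. By (a), every $b_s$ is nonzero, and distinct samples have nonproportional $b_s$. Applying (b) to a single instance shows that $c_\alpha\ne0$. Every equation is therefore active.

By (a) and \eqref{eq:rankbound}, $\rk\xi_\alpha=r_\alpha$. If $\xi_\alpha$ determines a sample $s$ of $\Sigma$, evaluation at $0$ gives $b_s\in\cV_\alpha$, so $s\in\xi_\alpha$. It follows that
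\begin{equation}\label{eq:nonnested}
\xi_\alpha\text{ does not determine }\xi_\beta\text{ when }\beta\ne\alpha.
\end{equation}
Otherwise $\xi_\beta\subseteq\xi_\alpha$. The vectors $b_s$ with $s\in\xi_\beta$ are dependent, so by (a) the two lists have the same entries and their linearized equations are proportional. This is impossible for two shifts of one equation, and for different equations it contradicts $\det S\ne0$.

\emph{Step 1: the equations correspond.} We pair the equations of the two models by descending induction on the arity $r$, so that paired lists determine each other after a shift. Suppose all equations of arity above $r$ have been paired. Then $\Sigma'$ has at most as many equations of arity $r$ as $\Sigma$.

Let $r_\alpha=r$. By Theorem~\ref{thm:contain}(i), some $\xi'_\beta$ determines $\xi_\alpha$, and \eqref{eq:rankbound} gives $r'_\beta\ge r$. If $r'_\beta>r$, the partner of $\beta$ would determine $\xi_\alpha$, contrary to \eqref{eq:nonnested}. So $r'_\beta=r$, and the two lists determine each other. By \eqref{eq:nonnested}, different equations of $\Sigma$ receive different equations of $\Sigma'$. This completes the induction.

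In particular $n'=n$, and no regular model with this output response is simpler than $\Sigma$. Write $\alpha'$ for the instance paired with $\alpha$. By \eqref{eq:nonnested} it is the only instance of $\Sigma'$ that determines $\xi_\alpha$. Theorem~\ref{thm:contain}(ii) thus gives, for every finite $O$,
\begin{equation}\label{eq:parallel}
W^{O+k}_{\alpha+k}\in\K\,W'^{\,O+k}_{\alpha'+k}\qquad\text{for large }k.
\end{equation}

\emph{Step 2: each hidden sample of $\Sigma'$ is a function of one sample of $\Sigma$.} Let $s'$ be a hidden sample of $\Sigma'$ and put $I=\{\alpha:s'\in\xi'_{\alpha'}\}$. Relation \eqref{eq:hidden} for $s'+k$ is nontrivial, because no column of $J'$ is zero. By \eqref{eq:parallel}, the $W^{O+k}_{\alpha+k}$ with $\alpha\in I$ are dependent for every $O$ and large $k$. Hence the $c_\alpha$ with $\alpha\in I$ are dependent, and (b) applies.

For large $k$, the differential of $s'+k$ lies in $\bigcap_{\alpha\in I}\cB(\xi_{\alpha+k})$. Each of these spaces has a basis of differentials that stays independent at $0$. In these bases the intersection is the kernel of an analytic matrix, so its dimension is at most $\dim\bigcap_{\alpha\in I}\cV_\alpha$.

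If the latter space is zero, the signal containing $s'$ vanishes identically. Otherwise it equals $\R b_s$, and $s\in\xi_\alpha$ for all $\alpha\in I$ by (a). Then the intersection over $\K$ is spanned by the differential of $s+k$, which is nonzero at $0$. Taking $s+k$ as a local coordinate gives $s'+k=\varphi(s+k)$ with $\varphi$ analytic. By time invariance, one $\varphi$ serves for every $k$.

\emph{Step 3: the signals correspond.} Fix $\alpha$ and put $r=r_\alpha$. Each of the $r+1$ entries of $\xi'_{\alpha'}$ is a function, possibly zero, of one sample of $\xi_\alpha$. For hidden entries this is Step~2. A measured entry is determined by $\xi_\alpha$ and hence belongs to it. Since $\rk\xi'_{\alpha'}=r$, some $r$ entries are nonconstant functions $\phi_1(s_1),\dots,\phi_r(s_r)$ of distinct samples.

We claim that the remaining entry is a nonconstant function of the remaining sample. If not, it is a possibly zero function $\phi_0(s_1)$, after reordering. The samples $s_1,\dots,s_r$, shifted far enough, have independent differentials at $0$. Hence
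\[
F'_{\alpha'}\bigl(\phi_0(t_1),\phi_1(t_1),\phi_2(t_2),\dots,\phi_r(t_r)\bigr)=0\qquad\text{for all small }t.
\]
Differentiate in $t_\nu$ for $\nu\ge2$ and cancel the nonzero germ $\dot\phi_\nu$. The last $r-1$ partial derivatives of $F'_{\alpha'}$ then vanish at $0$. Replace this equation by $F'_{\alpha'}(\cdot,\cdot,0,\dots,0)=0$. The response still satisfies it, as we see by setting $t_2=\dots=t_r=0$, and $J'$ is unchanged. The new model is regular and simpler than $\Sigma$, contrary to Step~1. This proves the claim.

Every hidden signal of $\Sigma$ occurs in some equation, so some hidden signal of $\Sigma'$ is a nonconstant function of a shift of it. No signal can be such a function of two different samples, because their $b_s$ are nonproportional. Both models have $n-p$ hidden signals, so the correspondence is a bijection. After renumbering and shifting, the patterns agree and \eqref{eq:calibration} holds with nonconstant $\varphi_j$.

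\emph{Step 4: the calibrations are invertible.} Let $\varphi$ act as the identity on measured samples. By (a), the responses fill the hypersurface $F_i=0$ near $0$. So $F'_i\circ\varphi$ vanishes on it, and
\[
\nabla(F'_i\circ\varphi)(0)=\lambda_i\nabla F_i(0)
\]
for a real $\lambda_i$. All entries of $\nabla F_i(0)$ are nonzero, again by (a).

Let $Z$ be the set of hidden signals with $\dot\varphi_j(0)=0$, and let $I_Z$ be the set of equations containing one of them. For $i\in I_Z$ we get $\lambda_i=0$, so row $i$ of $S'$ is supported in the columns $Z$. As $\det S'\ne0$, we have $|I_Z|\le|Z|$. The columns $Z$ of $S$ are independent over $\R(z)$ and supported in the rows $I_Z$. They therefore span all vectors supported in those rows. A forcing in an equation $i\in I_Z$ is then absorbed by hidden signals alone, which gives $c_{i,0}=0$. This is impossible, so $Z$ is empty.

Finally, $F'_i\circ\varphi$ and $F_i$ have nonzero gradients at $0$, and the zero set of the first contains that of the second. The two hypersurfaces coincide near $0$.
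\end{proof}

\subsection{Networks}
We now verify Assumption~\ref{as:rank} from a graph. The nodes are the signals, written $v_j$, and each is an input, a dynamic node or an algebraic node. The equations are
\begin{equation}\label{eq:network}
\begin{aligned}
x_l(k+1)&=f_l\bigl(v_j(k):j\in N_l\bigr),&&l\text{ dynamic},\quad l\in N_l,\\
x_a(k)&=f_a\bigl(v_j(k):j\in N_a\bigr),&&a\text{ algebraic}.
\end{aligned}
\end{equation}
There is an edge $j\to i$ when $j\in N_i\setminus\{i\}$. Inputs and dynamic nodes are called \emph{basic}.

\begin{assumption}\label{as:graph}
The graph has the following properties.
\begin{enumerate}
\item[(a)] Every dynamic node lies on a walk from an input to a measured dynamic node that avoids the algebraic nodes.
\item[(b)] For each algebraic node $a$, the set $N_a$ consists of at least two basic nodes and is contained in no other $N_i$. The node $a$ belongs to at least one $N_l$. Whenever $a\in N_l$, it is the only algebraic node in $N_l$, and $N_a\cap N_l=\emptyset$.
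\item[(c)] For dynamic $l$, let $P_l$ be $N_l$ with its algebraic node $a$, if any, replaced by $N_a$. The dynamic nodes $j\in P_l\setminus\{l\}$ can be assigned distinct basic nodes $\mu(j)\in N_j\setminus P_l$.
\end{enumerate}
\end{assumption}

Without algebraic nodes, (b) is void and (c) asks that the dynamic in-neighbors of each node have distinct in-neighbors one step farther out.

\begin{theorem}[Graph conditions]\label{thm:network}
Let Assumption~\ref{as:graph} hold, and let the linear coefficients of the $f_i$ be algebraically independent over $\mathbb Q$. Then \eqref{eq:network} is regular, its linearization is observable, and Assumption~\ref{as:rank} holds. If its equations are also generic, it is the unique simplest model in the sense of Theorem~\ref{thm:unique}.
\end{theorem}
\begin{proof}
The offsets $\gamma_i=0$, $\delta_l=1$ and $\delta_a=0$ make $J$ triangular with unit diagonal. Eliminating the algebraic nodes from the linearization gives a state-space system $(A,B,C)$ whose entries are polynomials in the linear coefficients. Every dynamic node has a self-loop. If the couplings from algebraic nodes are set to zero, (a) therefore gives structural controllability and observability \cite{lin,shields}. Hence $(A,B,C)$ is controllable and observable.

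Identify a sample $s$ with $b_s$. By controllability, the dynamic samples at any one time and the input samples from that time on are independent. Later samples are linear forms in these coordinates, with polynomial coefficients. To prove that finitely many such forms are independent, it suffices to do so for one choice of the linear coefficients, with zeros allowed.

\emph{Step 1: one neighborhood at two times.} Fix a dynamic node $l$, and let $\cP(k)$ be the span of the $v_j(k)$ with $j\in P_l$. We show that
\begin{equation}\label{eq:twotimes}
\cP(0)\cap\cP(1)=\R\,x_l(1),\qquad\cP(0)\cap\cP(k)=0\quad(k\ge2).
\end{equation}
Let $Q$ be the set of dynamic nodes in $P_l\setminus\{l\}$. Inputs at time $k$ are new coordinates, and $x_l(1)\in\cP(0)$. So it suffices to prove independence modulo $\cP(0)$ of the $x_j(1)$ with $j\in Q$, and of the $x_j(k)$ with $j\in Q\cup\{l\}$ when $k\ge2$.

Give weight one to all self-loops and to the edges $\mu(j)\to j$, and weight zero to all other edges. This settles $k=1$. For $k\ge2$ we give weight one to further edges. A link from $P_l\setminus\{l\}$ to $l$ may pass through the algebraic node of $N_l$.
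\begin{itemize}
\item If $P_l$ contains an input $w$, link $w$ to $l$. Only $x_l(k)$ then involves $w(1)$.
\item Otherwise, if some $w=\mu(j)$ is an input, link $j$ to $l$. Then $x_j(k)$ involves $w(k-1)$, while $x_l(k)$ involves $w(k-2)$ but not $w(k-1)$.
\item Otherwise $P_l\cup\mu(Q)$ consists of dynamic nodes. By (a), some basic node $w$ outside this set has an edge into it. The edge cannot end at $l$, so it ends at $j$ or $\mu(j)$ for some $j\in Q$. Add this edge, link $j$ to $l$, and remove the self-loop of $w$ if there is one. In the two cases, the coefficient matrix of $(x_j(k),x_l(k))$ with respect to $(v_{\mu(j)}(0),w(0))$ is
\[
\begin{bmatrix}k&1\\ \binom k2&k-1\end{bmatrix}
\qquad\text{or}\qquad
\begin{bmatrix}k&k-1\\ \binom k2&\binom{k-1}2\end{bmatrix}.
\]
Its determinant is $\pm\binom k2\ne0$.
\end{itemize}
In every case each remaining node $j'\in Q$ involves, modulo $\cP(0)$, only its own node $\mu(j')$. This proves \eqref{eq:twotimes}.

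\emph{Step 2: Assumption~\ref{as:rank}(a).} By (a) and (b), each $f_i$ has at least two arguments, and these are independent. All its linear coefficients are nonzero, so any $r_i$ samples of the equation are independent.

For each algebraic node $a$ choose a dynamic node $l(a)$ with $a\in N_{l(a)}$. Let $\alpha=(i,0)$, and put $l=i$ if $i$ is dynamic and $l=l(i)$ otherwise. Then $\cV_\alpha\subseteq\cP(0)$. Suppose that $v_j(k)\in\cV_\alpha$. We must show that $v_j(k)\in\xi_\alpha$.

Define the support of $j$ as $\{j\}$ if $j$ is basic, and as $N_j$ otherwise. If this support is not contained in $P_l$, the choice $A=I$, $B=0$ shows that $v_j(k)\notin\cP(0)$. So $v_j(k)\in\cP(0)\cap\cP(k)$, and \eqref{eq:twotimes} leaves three cases.

If $k=1$, then $j=l$. The sample $x_l(1)$ belongs to $\xi_\alpha$ when $i=l$. When $i$ is algebraic, it is not in $\cV_\alpha$, because it involves $x_l(0)$ and $l\notin N_i$.

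If $k=-1$, then $v_j(0)$ is proportional to $x_l(1)$. This is impossible, since the direction of $x_l(1)$ varies with the self-loop coefficient of $l$ and that of $v_j(0)$ does not.

Let $k=0$. Modulo the basic nodes of $N_i$, the space $\cV_\alpha$ is zero or is spanned by one form involving at least two other basic nodes, by (b). So it contains no other basic sample at time $0$. If $j$ is algebraic and $v_j(0)\notin\xi_\alpha$, then $\cV_\alpha$ does not depend on the coefficients of $f_j$. Their algebraic independence forces all basic samples of $N_j$ into $\cV_\alpha$. Then $N_j\subseteq N_i$, contrary to (b).

\emph{Step 3: Assumption~\ref{as:rank}(b).} Group each algebraic node $a$ with $l(a)$, and leave the other dynamic nodes as singletons. By (b), each group has at most two members. Suppose that the $c_\alpha$ with $\alpha\in I$ are dependent. Then a nonzero forcing supported on $I$ produces zero output. By observability, the state vanishes after the last time $T$ in $I$. Hence the vectors $A^{T-k}e_i$, $(i,k)\in I$, are dependent. Here $e_i$ is the $i$th unit vector for dynamic $i$, and the column of couplings from $i$ for algebraic $i$.

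We may specialize to $A=I$ and $e_a=e_{l(a)}$. If $I$ had at most one instance from each group, the vectors would become distinct unit vectors. So $I$ contains two instances from the group of some $l$. If their times differ, \eqref{eq:twotimes} confines the intersection of their spaces to the span of a sample of $x_l$. If they are $(l,k)$ and $(a,k)$, the intersection is $\R\,x_a(k)$, because $N_a\cap N_l=\emptyset$.
\end{proof}

\section{Data-driven observer design}\label{sec:observer}
Theorem~\ref{thm:unique} uses the exact output response. We now pass to finitely many noisy records.

\begin{definition}
An \emph{observation window} is a finite set $I$ of instances with two properties. Every hidden signal occurs in it, and the Jacobian $H_I$ of its equations at $0$, with respect to the hidden samples that occur, has full column rank.
\end{definition}

Under Theorem~\ref{thm:network}, the instances with times $0,\dots,n$ form an observation window.

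Write the equations of a window as $F_I(\chi,\omega)=0$, where $\chi$ lists its hidden samples and $\omega$ its measured samples. The \emph{observer} of a model uses a window that maximizes the score
\[
\sigma_{\min}(H_I)\big/\bigl(1+\max\{|k|:(i,k)\in I\}\bigr).
\]
The maximum exists whenever there is a window, because the columns of all $H_I$ have bounded norm. The observer computes the limit $\hat\chi$ of
\begin{equation}\label{eq:observer}
\chi^{0}=0,\qquad\chi^{\nu+1}=\chi^\nu-H_I^\dagger F_I(\chi^\nu,\omega).
\end{equation}
The estimate $\hat x_j(k)$ is read from $\hat\chi$, with the window shifted so that its last sample of $x_j$ is at time $k$. It is available after a fixed delay.

Fix constants $L,\rho>0$. Let $\cM$ be the class of regular models with the following bounds. The number of equations, and the moduli of the offsets and of the times in the lists $\xi_{i,0}$, are at most $L$. Each $F_i$ is holomorphic and bounded by $L$ on the polydisc of radius $\rho$, and $|\det J|\ge1/L$. There are finitely many patterns, so $\cM$ is compact under locally uniform convergence by Montel's theorem. Fix $\rho_1\in(0,\rho/2)$ so small that each step of the recursion of any model in $\cM$ has at most one solution with all samples bounded by $\rho_1$.

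A \emph{record} of horizon $T$ consists of an input supported on $[0,T]$ and the resulting outputs $y(k)$, $k\le T$, of the plant started from rest, measured with errors at most $\varepsilon$. A model \emph{fits} the record if its recursion, run until these outputs are determined, has a solution bounded by $\rho_1$ whose outputs are within $\varepsilon$ of the measured ones.

\begin{assumption}\label{as:data}
The plant belongs to $\cM$. The experiments come from a fixed infinite list, and the plant stays bounded by $\rho_1$ during each of them. For every $T$, the inputs of horizon $T$ in the list are dense in a neighborhood of $0$.
\end{assumption}

\begin{theorem}[Observer from input--output records]\label{thm:observer}
Let the plant satisfy the hypotheses of Theorem~\ref{thm:unique}, have an observation window, and satisfy Assumption~\ref{as:data}. There are $\rho_0,\kappa>0$ such that for every $\tau>0$ the following holds for all sufficiently large $N$ and sufficiently small $\varepsilon$.

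Let $\Sigma'$ be any simplest model in $\cM$ that fits the first $N$ records. Then $\Sigma'$ has an observation window and as many hidden signals as the plant. After renumbering, its observer satisfies
\[
\bigl|\hat x_j(k)-\varphi_j\bigl(x_j(k+\ell_j)\bigr)\bigr|\le\tau,\qquad j>p,\quad k\in\Z,
\]
along every plant trajectory on $\Z$ whose samples are bounded by $\rho_0$. The integers $\ell_j$ and the analytic functions $\varphi_j$ do not depend on the trajectory, and $|\dot\varphi_j|\ge\kappa$ on $[-\rho_0,\rho_0]$.
\end{theorem}
\begin{proof}
Let $\cE$ be the set of models in $\cM$ that have the output response of the plant and are not more complex than the plant. For each horizon, the responses of the models in $\cM$ are holomorphic and bounded by $\rho_1$ on a common neighborhood of $u=0$, and they depend continuously on the model. Thus $\cE$ is closed, hence compact. Theorem~\ref{thm:unique} applies to each of its members.

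\emph{Step 1: the selected model approaches $\cE$.} Take selected models with $N\to\infty$ and $\varepsilon\to0$ that converge in $\cM$. The plant fits every record, so neither these models nor their limit are more complex than the plant. For each horizon, the outputs of the limit agree with those of the plant on a dense subset of a neighborhood of $0$. Hence the limit lies in $\cE$. By compactness, $\Sigma'$ is arbitrarily close to some $\Sigma''\in\cE$ with the same pattern once $N$ is large and $\varepsilon$ is small.

\emph{Step 2: the calibrations are uniform on $\cE$.} For a hidden sample $s''$ of a model in $\cE$, the vector $b_{s''}$ is a nonzero multiple of $b_s$ for exactly one plant sample $s$. Its Laurent coefficients are continuous in the model. Its degree at infinity is bounded above on $\cM$ and locally bounded below on $\cE$. So only finitely many $s$ are possible near a given model. Since their vectors are nonproportional, $s$ is locally constant on $\cE$. By compactness, only finitely many labelings and shifts occur.

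For each hidden $x_j$, fix a time $k$ and a line of inputs along which $x_j(k)$ is a local coordinate. Restricting \eqref{eq:calibration} to this line shows that the $\varphi_j$ are holomorphic and uniformly bounded on a common disc, and continuous in the model. Therefore $|\dot\varphi_j(0)|$ has a positive lower bound $2\kappa$ on $\cE$, and $|\dot\varphi_j|\ge\kappa$ on a common interval $[-\rho_0,\rho_0]$.

Substitute the calibrations into an equation of $\Sigma''$, and then substitute the corresponding plant equation $s=f_i(\eta)$. The result vanishes near $\eta=0$ and is holomorphic on a common polydisc, so it vanishes there. After decreasing $\rho_0$, every plant trajectory bounded by $\rho_0$ is thus mapped to a trajectory of $\Sigma''$, for every $\Sigma''\in\cE$.

\emph{Step 3: the error bound.} The substitution of Theorem~\ref{thm:unique} multiplies the rows and columns of $H_I$ by nonzero constants. So every model in $\cE$ has an observation window. The best score is lower semicontinuous, hence bounded below by a positive constant near $\cE$. There the chosen windows belong to a finite set, and $\|H_I^\dagger\|$ is bounded.

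By the Cauchy estimates, the map $\chi\mapsto\chi-H_I^\dagger F'_I(\chi,\omega)$ is a contraction with factor $1/2$ of a common ball, for all sufficiently small $\omega$. Decrease $\rho_0$ so that this applies to every plant trajectory bounded by $\rho_0$, and so that its calibrated hidden samples $\chi''$ lie in the ball. Since $F''_I(\chi'',\omega)=0$,
\[
\|\hat\chi-\chi''\|\le2\,\|H_I^\dagger\|\,\bigl\|F'_I(\chi'',\omega)-F''_I(\chi'',\omega)\bigr\|.
\]
By Step~1, the right side tends to zero uniformly as $N\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{remark}
The design uses the records, the noise bound and the constants of $\cM$. It needs neither the graph nor the number of hidden signals, and it does not need to know which equations are algebraic. Theorem~\ref{thm:observer} is a consistency statement. Selecting a simplest fitting model is a nonconvex problem, and the proof does not bound the number of records required.
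\end{remark}

\section{Application to extended state observers}\label{sec:eso}
Consider a plant with an unmeasured disturbance $d$,
\begin{equation}\label{eq:eso}
x(k+1)=f\bigl(x(k),u(k),d(k)\bigr),\qquad w(k)=h\bigl(x(k),d(k)\bigr),
\end{equation}
where $f$ and $h$ are analytic and vanish at $0$. The signals $u$, $w$ and some states $y$ are measured, and $\partial h/\partial d$ is square and nonsingular at $0$. This is a nonlinear counterpart of the ESO setting of \cite{zhang}, in which the disturbance enters the measurements through a matrix of full column rank.

Regard $(u,w)$ as the input and the components of $d$ as hidden signals. Then \eqref{eq:eso} is a regular model whose equations for $w$ are algebraic constraints.

\begin{corollary}[ESO without disturbance records]\label{cor:eso}
If this model satisfies the hypotheses of Theorem~\ref{thm:observer}, records of $(u,w,y)$ alone yield a local observer of every hidden state and every disturbance component, with the guarantee of that theorem.

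In particular, suppose that the state equations have the network form \eqref{eq:network} and that each $w_a$ depends on one component $d_a$ and on some states. Treat $d_a$ as an algebraic node whose set $N_a$ consists of $w_a$ and these states. Then the conclusion holds under Assumptions~\ref{as:graph} and~\ref{as:data}, provided all Taylor coefficients of positive degree allowed by the pattern are algebraically independent over $\mathbb Q$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:observer}. For the second, all equations are generic by Definition~\ref{def:generic}. Solving the linearized equation for $w_a$ with respect to $d_a$ is a birational change of its coefficients, so they remain algebraically independent. Theorem~\ref{thm:network} then supplies Assumption~\ref{as:rank} and an observation window.
\end{proof}

\begin{remark}
On each finite horizon, $(u,d)\mapsto(u,w)$ is a local diffeomorphism. Assumption~\ref{as:data} thus requires a sufficiently varied disturbance, but it is stated in terms of measured signals. The corollary is consistent with the coordinate argument of \cite{zhang}. Every local change of the hidden coordinates preserves the measurements, but one that mixes different signals produces a more complex model.
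\end{remark}

\section{Examples}\label{sec:examples}
\begin{example}[Rings and lattices]
Place dynamic nodes on $(\Z/N\Z)^D$ with $N\ge5$, and couple nearest neighbors in both directions. Attach one input to any node and measure any one node. Assumption~\ref{as:graph}(c) holds with $\mu(l+e)=l+2e$ for each unit step $e$. If all Taylor coefficients are algebraically independent, this single-input single-output response determines the lattice and all $N^D$ states, in the sense of Theorem~\ref{thm:unique}. The same holds on every connected undirected graph with minimum degree at least two and no cycle shorter than five. There one takes for $\mu(j)$ any neighbor of $j$ other than $l$.
\end{example}

\begin{example}[A disturbed ring]
Take a ring with nodes $0,\dots,N-1$ and $N\ge7$, with one input and one measured node. Let a disturbance enter the equation of node $0$, and add a sensor $w=h(x_3,d)$. Then $N_d=\{w,3\}$ and $P_0=\{-1,0,1,3,w\}$. Assumption~\ref{as:graph} holds, with $\mu(-1)=-2$, $\mu(1)=2$ and $\mu(3)=4$ at node $0$. For algebraically independent coefficients and data satisfying Assumption~\ref{as:data}, Corollary~\ref{cor:eso} gives calibrated estimates of all hidden states and of the disturbance from two sensors.
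\end{example}

\begin{example}[Two obstructions]
Suppose that two hidden dynamic nodes $i,j$ have $N_i=N_j$, and that every other $N_l$ contains both or neither. Any local diffeomorphism of $(x_i,x_j)$ preserves the pattern, so some condition on the graph is necessary.

Genericity cannot simply be dropped either. Take the linearization of the first example and change the basis of its state arbitrarily. Introducing partial sums as hidden algebraic signals gives a regular model of arity at most two. This model is simpler than the lattice and has the same linear output response.
\end{example}

\section{Conclusion}
Near an equilibrium, a generic active equation of a regular analytic descriptor system must reappear within one equation of every regular analytic model with the same output response. Under two rank conditions, a plant with generic equations is consequently its own unique simplest model. For observable plants in a known compact class, dense input--output experiments with vanishing noise can then replace the state and disturbance records used by data-driven observers, up to labels, delays and scalar calibrations. Quantitative bounds, efficient fitting methods, a necessary and sufficient graph condition, and plants whose equations share a nonlinearity remain open.

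\end{document}
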